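# OPTIMAL DIMENSION-FREE ERROR ESTIMATES FOR SPLIT BREGMAN METHODS IN GAUSSIAN ℓ¹ MINIMIZATION BEYOND THE RECOVERY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an ℓ¹ minimizing solution of $Au=f$ can be approximated when $A$ is an $m\times n$ Gaussian matrix, $m$ is proportional to $n$, and the signal has too many entries of non-negligible size to be recovered. For $k$ up to a small fixed power of $n$, and with high probability, the $k$-th iterate of the alternating split Bregman method with any fixed penalty has relative ℓ² error of exact order $1/k$. The constants do not depend on the dimension.

No adaptive method that sees $A$ only through $k$ projections onto its row space does better by more than a constant factor. For methods that are also told the signal, we find the smallest possible error, including its leading constant. With the term $\frac1{2\alpha}\|u\|^2$ of the dual split Bregman method, and $\alpha$ at least the root mean square amplitude of the signal, both bounds become $k^{-1}e^{-\Theta(k/\alpha)}$, up to an additive negative power of $n$.

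## 1. Introduction

In compressed sensing a signal $u^\circ\in\mathbf R^n$ is observed through $m<n$ measurements $f=Au^\circ$ and reconstructed by solving

$$\min_u\ J(u)=\|u\|_1+\frac1{2\alpha}\|u\|^2\qquad\text{such that } Au=f. \tag{1.1}$$

The case $\alpha=\infty$ is plain ℓ¹ minimization, and finite $\alpha$ gives the elastic net model. We denote minimizers by $\tilde u$. Throughout, inner products and norms on $\mathbf R^n$ are averages, which does not affect the minimizers:

$$\langle u,v\rangle=\tfrac1n\textstyle\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\tfrac1n\sum_i|u_i|.$$

Yang, Möller and Osher [28] applied the split Bregman method [14] with parameter $\lambda$ to the dual of (1.1) and derived the estimate

$$\|u_k-\tilde u\|^2\le\frac{\alpha}{\lambda k}\|\tilde u\|^2. \tag{1.2}$$

It contains neither the dimension nor the sparsity, and in their experiments the method stayed fast even for signals too dense to be recovered. However, (1.2) assumes an exact joint minimization in every step, and it says nothing for $\alpha=\infty$. This leaves two questions. What is the dimension-free convergence speed of the alternating method on dense problems? Can any other method do better?

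We answer both for Gaussian matrices and signals that lie a fixed margin beyond the recovery threshold (Assumption 3.1). For $\alpha=\infty$ we prove that, with high probability,

$$\frac ck\le\|u_k-\tilde u\|\le\frac Ck,\qquad 1\le k\le n^\kappa,$$

where $\kappa>0$ is an absolute constant. The lower bound holds for every method that uses $k$ projections, or $k$ products with $A$ and $A^t$. In this range, therefore, momentum, restarts and quasi-Newton steps can gain at most a constant factor over plain split Bregman. For finite $\alpha\ge1$ the bounds acquire a factor $e^{-\Theta(k/\alpha)}$ and an additive error $n^{-2\kappa}$.

The proofs rest on an explicit random vector that is compatible with everything a method has learned about $A$. We show that it is as far from the output as the true minimizer is. Its unknown part obeys a scalar recursion, which gives the lower bound. The mechanism behind the upper bound is that a Gaussian error of size $\varepsilon$ moves a fraction of order $\varepsilon$ of the coordinates across a kink of the shrinkage function. This dissipates energy of order $\varepsilon^3$ per step, and we capture the effect with a Lyapunov function.

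Section 2 reviews the methods and earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Split Bregman methods and known estimates

### 2.1. Primal and dual split Bregman

Let $A^\dagger=A^t(AA^t)^{-1}$, and let $P=A^\dagger A$ be the projection onto the row space of $A$. The proximal map of $\gamma J$ acts on each coordinate by

$$\eta_\gamma(z)=\frac{\operatorname{shrink}(z,\gamma)}{1+\gamma/\alpha},\qquad \operatorname{shrink}(z,\gamma)=\operatorname{sign}(z)(|z|-\gamma)_+ .$$

> **Algorithm 1** (Split Bregman)
>
> 1. **Parameters:** $A$, $f$, $\alpha$, $\gamma>0$.
> 2. **Initialization:** $z_0=0$ or $z_0=2A^\dagger f$.
> 3. For $k=0,1,\dots$ compute $u_k=\eta_\gamma(z_k)$ and $z_{k+1}=u_k+A^\dagger\big(f-A(2u_k-z_k)\big)$.

This is the Douglas–Rachford form of both alternating methods in [28], as observed in [10]. In the variables of [28]:

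- The primal method is the case $\alpha=\infty$, $z_0=0$, with $z_k=d_k+b_k$. Our $u_k$ is its $d_k$.
- The dual method LB-SB satisfies $Pb_k=\lambda A^\dagger f$ for $k\ge1$. It is therefore the case $\gamma=1/\lambda$, $z_0=2A^\dagger f$, with $z_k=(A^ty_{k+1}+b_{k+1})/\lambda$ and $u_k=\alpha\operatorname{shrink}(d_{k+2},1)$.

### 2.2. Deterministic estimates

For finite $\alpha$, Davis and Yin [9] give $\|u_k-\tilde u\|=o(k^{-1/2})$ for the best iterate and $o(k^{-1/4})$ for the last one. Liu and Hu [19] found the sharp last-iterate objective bound for splitting with one smooth term and restricted step size. Applied to the dual problem, it corresponds to an error of order $k^{-1/2}$. Neither result controls the distance to $\tilde u$ for $\alpha=\infty$.

Linear convergence holds globally for linearized Bregman [17] and eventually for Algorithm 1 in the cases treated in [10]. The rates depend on submatrices of $A$ and on the solution. Under error bounds, restarts can improve the worst-case complexity of splitting methods substantially [2, 13]. For random linear programs, Xiong [27] bounds the iteration count of restarted PDHG by a polynomial in the dimension.

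### 2.3. Random matrices and lower bounds

The recovery threshold is due to Donoho and Tanner [12]; see also [1]. Where recovery succeeds, the state evolution of message passing converges geometrically [11, 3]. For noisy data, where the minimizer is dense, Li and Wei [18] characterize its risk by scalar equations of the type (3.1) below.

Message passing is optimal for estimating the signal within a class of first order methods [7, 21]. Lower bounds against arbitrary matrix-vector queries are known for eigenvectors and linear regression [24, 5]. We are not aware of a sharp dimension-free rate for split Bregman beyond the threshold, or of a query lower bound for computing $\tilde u$ there.

We use several ideas from this literature:

- revealing a random matrix one query at a time [4, 3, 23];
- nonlinearities whose derivative has mean zero [20];
- the orthogonalization argument of [21];
- localizing minimizers by Gordon's inequality [15, 25, 26], and applying such comparisons after conditioning on iterates [6].

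A recursion with the same $k^{-2}$ decay as ours occurs for deep ReLU networks [16].

## 3. Main results

Let $\xi,\xi'$ be independent standard normal variables. The recovery threshold for a fraction $\rho$ of nonzero entries is

$$\delta_*(\rho)=\min_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|\xi|-t)_+^2\big\}\in[\rho,1].$$

**Assumption 3.1.** Fix $\rho\in(0,1]$ and $a,\epsilon_0>0$. The matrix $A$ has independent standard normal entries, or is obtained from such a matrix by orthonormalizing the rows. The signal $u^\circ$ is deterministic, satisfies $\|u^\circ\|\le1$, and has at least $\rho n$ entries of modulus at least $a$. Finally, $\alpha\in[1,\infty]$ and

$$\epsilon_0\le\delta:=m/n\le\delta_*(\rho)-\epsilon_0 .$$

The letters $c,C,n_0$ denote positive constants, which may change from line to line. They depend only on $\rho,a,\epsilon_0$ and, in statements about Algorithm 1, on $\gamma$. In particular they do not depend on $n$, $k$ or $\alpha$. The exponent $\kappa>0$ is absolute.

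**Theorem 3.2.** *Let Assumption 3.1 hold, $n\ge n_0$ and $1\le k\le n^\kappa$. With probability at least $1-n^{-2}$, Algorithm 1 satisfies, for every minimizer $\tilde u$,*

$$\boxed{\ \|u_k-\tilde u\|\le\frac Ck\,e^{-ck/\alpha}+n^{-2\kappa}.\ }$$

We compare this with a large class of methods.

**Definition 3.3.** A *$k$-query method* is given $m$, $\alpha$ and $u^\circ$, and may use randomness independent of $A$. It chooses $v_1,\dots,v_k\in\mathbf R^n$ in turn, receives $Pv_j$ after each choice, and returns a vector $u$. All choices are arbitrary measurable functions of the information obtained so far.

Algorithm 1 computes $u_k$ with at most $k+1$ queries. Giving $u^\circ$ to the method only strengthens a lower bound.

The best possible error is described by a scalar model. Let $U$ be a uniformly chosen entry of $u^\circ$, independent of $\xi,\xi'$.

**Lemma 3.4.** *Under Assumption 3.1 there are $\tau,\theta\in[c,C]$ such that*

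$$\mathbb E\,\eta_\theta'(U+\tau\xi)=\delta,\qquad \mathbb E\big(\eta_\theta(U+\tau\xi)-U\big)^2=\delta\tau^2. \tag{3.1}$$

Fix such a pair and write $\eta=\eta_\theta$. For $0\le s\le\tau^2$ put

$$V(s)=\mathbb E\operatorname{Var}\Big(\eta\big(U+\sqrt{\tau^2-s}\,\xi+\sqrt s\,\xi'\big)\,\Big|\,U,\xi\Big),\qquad \Psi(s)=\frac{V(s)-\delta^2s}{\delta(1-\delta)},$$

and define

$$s_0=\tau^2,\qquad s_{k+1}=\Psi(s_k),\qquad E_k=\sqrt{V(s_k)}.$$

**Theorem 3.5.** *Let Assumption 3.1 hold, $n\ge n_0$ and $1\le k\le2n^\kappa$.*

1. *Every $k$-query method satisfies $\|u-\tilde u\|\ge E_k-n^{-2\kappa}$ for all minimizers $\tilde u$, with probability at least $1-n^{-2}$.*
2. *Some $k$-query method satisfies $\|u-\tilde u\|\le E_k+n^{-2\kappa}$ for all minimizers $\tilde u$, with the same probability.*
3. *We have $\frac ck e^{-Ck/\alpha}\le E_k\le\frac Ck e^{-ck/\alpha}$. If $\alpha=\infty$ and $\mathfrak p$ is the density of $|U+\tau\xi|$ at $\theta$, then*

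$$\boxed{\ E_k=\frac{3\sqrt\pi\,\delta^{3/2}(1-\delta)}{\mathfrak p\,k}+O\Big(\frac{\log(k+1)}{k^2}\Big).\ }$$

Since $n^{-2\kappa}\le n^{-\kappa}/k$ for $k\le n^\kappa$, a union bound gives the following.

**Corollary 3.6.** *Let Assumption 3.1 hold with $\alpha=\infty$, and let $n\ge n_0$. With probability at least $1-1/n$, Algorithm 1 satisfies $c/k\le\|u_k-\tilde u\|\le C/k$ for all $1\le k\le n^\kappa$.*

**Remarks:**

- *Products with $A$ and $A^t$.* A method that knows $f$ and $AA^t$ and uses $k$ such products can be simulated with $k+1$ queries. Indeed, $A=(AA^t)^{1/2}OP$, where $AA^t$ is independent of $P$ and, given both, $O$ is a uniformly distributed isometry from the row space onto $\mathbf R^m$. We sample $O$ as it is needed. A new direction of the row space is sent to a random unused direction of $\mathbf R^m$. A new direction of $\mathbf R^m$ is pulled back to a random unused direction of the row space, found by querying a Gaussian vector. Each product costs one query, and so does $f=Au^\circ$.

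- *Noisy data of any sparsity.* Let $A$ have orthonormal rows, and let $f=Au+\sigma g$ with standard Gaussian noise $g$, $\|u\|\le\frac13$ and $0<\sigma\le\frac13$. In distribution, $f=Au^\circ$ with $u^\circ=u+\sigma g'$ and $g'$ standard Gaussian in $\mathbf R^n$. For any fixed $\delta\in(0,1)$, this $u^\circ$ meets Assumption 3.1 with $\rho=(1+\delta)/2$ and $a=\sigma(1-\delta)/4$, except with exponentially small probability. The estimates then hold with constants independent of the sparsity of $u$.

## 4. Convergence analysis

### 4.1. The scalar model

Write $\delta_1=\delta$, $\delta_2=1-\delta$ and

$$w=U+\tau\xi,\qquad X_1=\eta(w)-U,\qquad X_2=w-\eta(w).$$

The index $l=1$ always refers to the primal problem and $l=2$ to the dual problem.

*Proof of Lemma 3.4.* For fixed $\tau$, the quantity $\mathbb E\eta_\theta'(w)=\mathbb P(|w|>\theta)/(1+\theta/\alpha)$ decreases strictly and continuously from 1 to 0. The first equation of (3.1) therefore defines a continuous function $\theta(\tau)$. Gaussian integration by parts gives $\mathbb E[\tau\xi X_l]=\delta_l\tau^2$. Since $X_1+X_2=\tau\xi$,

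$$\mathbb EX_l^2+\mathbb EX_1X_2=\delta_l\tau^2. \tag{4.1}$$

It remains to find a zero of $\tau\mapsto\mathbb EX_1X_2$.

Let $\tau\ge1$ and choose $T$ with $\mathbb E[\xi^21_{|\xi|>T}]\le\epsilon_0^2/16$. Then $\delta\tau=\mathbb E[\xi\eta(w)]\le T\,\mathbb E|\eta(w)|+\delta\tau/2$. Hence $\mathbb E|\eta(w)|>1$ for $\tau\ge C$, and in that case

$$\mathbb EX_1X_2\ge\theta\big(\mathbb E|\eta|+\alpha^{-1}\mathbb E\eta^2\big)-\theta\big(1+\alpha^{-1}(\mathbb E\eta^2)^{1/2}\big)>0 .$$

Now let $\tau$ be small and suppose that $\mathbb EX_1X_2\ge0$, so that $\mathbb EX_l^2\le\delta_l\tau^2$. We have $|X_2|\ge\min(|w|,\theta)$ and $\mathbb P(|w|\ge a)\ge\rho/2$. For $\tau<a\sqrt{\rho/2}$ this forces $t:=\theta/\tau\le\sqrt{2/\rho}$.

Let $r(x,t)=\mathbb E(\operatorname{shrink}(x+\xi,t)-x)^2$. Integration by parts and $\mathbb P(|w|>\theta)\le\delta+\theta$ give

$$\mathbb E\,r(U/\tau,t)=\tau^{-2}\,\mathbb E\min(|w|,\theta)^2+2\mathbb P(|w|>\theta)-1\le\delta+2\theta .$$

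The function $r$ increases with $|x|$, because $\partial_xr=2x\,\mathbb P(|x+\xi|\le t)$. It tends to $1+t^2$ as $|x|\to\infty$, uniformly for bounded $t$. The left side is thus at least

$$\rho\,r(a/\tau,t)+(1-\rho)\,r(0,t)\ge\delta_*(\rho)-o(1)\qquad(\tau\to0).$$

This contradicts Assumption 3.1 for $\tau\le c$. Hence there is a zero $\tau\in[c,C]$. The bounds on $\theta$ follow from $\delta\le(1+\tau^2)/\theta^2$ and $1-\delta\le\theta/\tau+\theta$. □

From now on $\mathbb EX_l^2=\delta_l\tau^2$ and $\mathbb EX_1X_2=0$. The density of $w$ is at most $C$. Since $\mathbb P(|U|\le2)\ge\frac34$, we also have

$$\mathbb P(w\in I,\ |U|\le2)\ge c|I|\qquad\text{for intervals } I\subset[0,2\theta]. \tag{4.2}$$

**Lemma 4.1.** *Let $0<t_k\le C$ for all $k$.*

(a) *If $t_{k+1}\le t_k\big(1-c(\alpha^{-1}+\sqrt{t_k})\big)$, then $\sqrt{t_k}\le Ck^{-1}e^{-ck/\alpha}$.*

(b) *If $t_0\ge c$ and $t_{k+1}\ge t_k\max\{c,\,1-C(\alpha^{-1}+\sqrt{t_k})\}$, then $\sqrt{t_k}\ge ck^{-1}e^{-Ck/\alpha}$.*

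*Proof.* Put $y_k=t_k^{-1/2}\ge c$. In case (a), $y_{k+1}\ge e^{c/\alpha}(y_k+c)$, so $y_k\ge c\sum_{j=1}^ke^{cj/\alpha}$. In case (b), the maximum is at least $e^{-C(1/\alpha+1/y_k)}$, so $y_{k+1}\le e^{C/\alpha}(y_k+C)$. Both claims follow. □

**Lemma 4.2.** *We have $\delta^2\le V'\le\delta$ and $0\le\Psi'\le1$, and part 3 of Theorem 3.5 holds.*

*Proof.* Let $w_\pm=S\pm\Delta$ with $S=U+\sqrt{\tau^2-s/2}\,\xi$ and $\Delta=\sqrt{s/2}\,\xi'$. Then $V(s)=\mathbb E\eta(w)^2-\mathbb E\eta(w_+)\eta(w_-)$. With $\mu=(1+\theta/\alpha)^{-1}$, Gaussian interpolation gives

$$V'(s)=\mathbb E\,\eta'(w_+)\eta'(w_-)=\mu\delta-\mu^2\chi(s),\qquad \chi(s)=\mathbb P(|w_+|>\theta\ge|w_-|).$$

The middle expression is the second moment of a conditional expectation of $\eta'(w)$, so it is at least $\delta^2$. This proves the bounds on $V'$ and $\Psi'$.

For $|\Delta|<\theta$, the event defining $\chi$ says that $S$ lies within $|\Delta|$ of $\theta\operatorname{sign}\Delta$. The density of $S$ is bounded, Lipschitz, bounded below on $[-2\theta,2\theta]$, and within $O(s)$ of the density of $w$. Hence

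$$c\sqrt s\le\chi(s)\le C\sqrt s,\qquad \chi(s)=\mathfrak p\sqrt{s/\pi}+O(s).$$

It follows that $1-\Psi'(s)=\big(\delta(1-\mu)+\mu^2\chi(s)\big)/(\delta_1\delta_2)$ lies between constant multiples of $\alpha^{-1}+\sqrt s$. Moreover $\Psi'(0)=\mu\,\mathbb P(|w|\le\theta)/\delta_2\ge c$. Thus $\Psi'\ge c$ on an interval $[0,c]$, and $\Psi(s)\ge cs$ on $[0,\tau^2]$. Lemma 4.1 now gives the two-sided bound on $E_k$.

For $\alpha=\infty$ the expansion of $\chi$ yields

$$s_{k+1}^{-1/2}=s_k^{-1/2}+\frac{\mathfrak p}{3\sqrt\pi\,\delta_1\delta_2}+O(\sqrt{s_k}).$$

We sum this identity and use $V(s)=\delta s+O(s^{3/2})$ to obtain the asymptotic formula. □

### 4.2. A general framework for methods with k queries

Fix a $k$-query method with $k\le n^{1/8}$ and condition on its internal randomness. We call a quantity *negligible* if it is bounded by $Ck^Ln^{-1/L}$ for an absolute constant $L$. We write $x\approx y$ if $x-y$ is negligible, and $x\lessapprox y$ if $(x-y)_+$ is negligible.

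Sums of $O(k^2)$ negligible terms are negligible, and so are their square and cube roots. We use these operations a fixed number of times. At the end we choose $\kappa$ so small that every negligible quantity is at most $n^{-2\kappa}$ for $k\le2n^\kappa$ and $n\ge n_0$.

**Revealing the projection.** Let $K_j$ be the span of the first $j$ queries and answers. It is invariant under $P$, and $P$ is known on it. We may therefore replace the $j$-th query by its normalized component $q_j$ orthogonal to $K_{j-1}$. If that component vanishes, we take any unit vector $q_j\perp K_{j-1}$.

By rotation invariance and induction, given the past, $P$ restricted to $K_{j-1}^\perp$ is a uniformly distributed projection of rank $m-j+1$. Therefore

$$Pq_j=\beta_jq_j+\sqrt{\beta_j(1-\beta_j)}\;\bar g_j .$$

Here $\beta_j$ has the Beta distribution with parameters $\frac{m-j+1}2$ and $\frac{n-m-j+1}2$, and $\bar g_j$ is an independent uniform unit vector orthogonal to $K_{j-1}$ and $q_j$. We realize $\bar g_j$ as the normalized projection of a fresh standard Gaussian vector $g_j\in\mathbf R^n$.

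Let $\mathcal F_j$ be generated by $\beta_i,g_i$ for $i\le j$. We only use that $q_{j+1}$ is $\mathcal F_j$-measurable and that the output is $\mathcal F_k$-measurable. Let $g_{k+1}$ be one more standard Gaussian vector, independent of $\mathcal F_k$ and of $P$. For $b\in\mathbf R^{k+1}$, with Euclidean norm $|b|$, put

$$Gb=\textstyle\sum_jb_jg_j,\qquad G^*v=(\langle g_j,v\rangle)_{j\le k+1}.$$

All relations in Sections 4.2 and 4.3 hold on one event $\Omega$. It is determined by $\mathcal F_k$ and $g_{k+1}$ and has probability at least $1-Cn^{-3}$. To begin with, standard Gaussian and $\chi^2$ tail bounds give $\|Gb\|\le2|b|$, $\beta_j\approx\delta$ and $\|g_j-\bar g_j\|\approx0$. They also show that the component of $g_{k+1}$ in $K:=K_k$ is negligible.

Let $N_1=\ker A$ and $N_2=\operatorname{range}A^t$. Orthonormal bases of $N_1\cap K$ and $N_2\cap K$ are given by

$$\nu_j^1=\sqrt{\beta_j}\,\bar g_j-\sqrt{1-\beta_j}\,q_j,\qquad \nu_j^2=\sqrt{1-\beta_j}\,\bar g_j+\sqrt{\beta_j}\,q_j . \tag{4.3}$$

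The next lemma lets us insert random coefficients into Gaussian averages.

**Lemma 4.3.** *Let $\psi(u,v,v',t)$ be locally Lipschitz in $(v,v',t)$. With $\Theta=1+|u|+|v|+|v'|$, suppose that $|\partial_v\psi|+|\partial_{v'}\psi|\le C\Theta$ and $|\partial_t\psi|\le C\Theta^2$ for $|t|\le C$. Then, with probability at least $1-n^{-4}$,*

$$F(b,b',t)=\frac1n\sum_i\psi\big(u_i^\circ,(Gb)_i,(Gb')_i,t\big)$$

*satisfies $F\approx\mathbb EF$ uniformly over $|b|,|b'|,|t|\le C$.*

*Proof.* For fixed parameters, the Euclidean gradient of $F$ with respect to the entries of $G$ has length at most $Cn^{-1/2}(1+\|Gb\|+\|Gb'\|)$. The Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ of [22] therefore gives the bound $C\sqrt{p/n}$ for $2\le p\le n$.

Take $p=C'k\log n$ with $C'$ large. Markov's inequality and a union bound prove the claim on a $1/n$-net of the parameters, which has at most $(Cn)^{2k+3}$ points. When $\|Gb\|\le2|b|$ for all $b$, both $F$ and $\mathbb EF$ are $C$-Lipschitz in the parameters. □

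**A surrogate for the solution.** For $v\in\mathbf R^n$ let

$$\varphi(v)=\frac{\delta v-\eta(u^\circ+v)+u^\circ}{\sqrt{\delta_1\delta_2}} .$$

Its scalar counterpart $(\delta\tau\xi-X_1)/\sqrt{\delta_1\delta_2}$ has second moment $\tau^2$ and is uncorrelated with $\xi$. If $\tau\xi$ is split as in the definition of $V(s)$, its mean conditional variance is $\Psi(s)$.

Starting from $\sigma_0=\tau^2$, define for $j=0,\dots,k-1$

$$\Phi_j=\mathbb E_g\,\varphi\Big(\sum_{i\le j}\zeta_ig_i+\sqrt{\sigma_j}\,g\Big),\qquad \sigma_{j+1}=\sigma_j-\zeta_{j+1}^2 .$$

Here $\mathbb E_g$ averages over a standard Gaussian vector $g$, and $\zeta_{j+1}$ is the point of $[-\sqrt{\sigma_j},\sqrt{\sigma_j}]$ closest to $\langle\Phi_j,q_{j+1}\rangle$. Finally let $\zeta_{k+1}=\sqrt{\sigma_k}$, so that $|\zeta|=\tau$, and set

$$h=G\zeta,\qquad \hat u=\eta(u^\circ+h),\qquad \hat X_1=\hat u-u^\circ,\qquad \hat X_2=h-\hat X_1,\qquad \hat p=\hat X_2/\theta .$$

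Then $\hat p\in\partial J(\hat u)$. The pair $(\hat u,\hat p)$ would be optimal for (1.1) if $\hat X_l\in N_l$ for $l=1,2$. The next lemma says that the answers received so far are compatible with this.

**Lemma 4.4.** *For $i\le j+1\le k$ we have*

$$\langle\varphi(h),q_i\rangle\approx\langle\Phi_j,q_i\rangle\approx\zeta_i,\qquad \|\Phi_j\|^2\approx\tau^2-\Psi(\sigma_j), \tag{4.4}$$

*and $\langle\Phi_j,g_i\rangle\approx0$ for $i\le j$. Furthermore, for $j\le k$,*

$$\langle\hat X_l,\nu_j^{l'}\rangle\approx\sqrt{\delta_l}\,\zeta_j1_{l=l'},\qquad \langle\hat X_l,\hat X_{l'}\rangle\approx\delta_l\tau^21_{l=l'},\qquad G^*\hat X_l\approx\delta_l\zeta . \tag{4.5}$$

*Proof.* Lemma 4.3 and the scalar identities give all the relations that do not involve $q_i$ or $\nu_j^{l'}$. They also give $G^*h\approx\zeta$, $G^*\varphi(h)\approx0$ and $\|\varphi(h)\|^2\approx\tau^2$.

For deterministic $b$ with $|b|=\tau$, let $\Phi_j[b]=\mathbb E[\varphi(Gb)\mid\mathcal F_j]$. Given $\mathcal F_j$, and for $i\le j+1$, the quantity $\langle\varphi(Gb)-\Phi_j[b],q_i\rangle$ is a centered, $Cn^{-1/2}$-Lipschitz function of $g_{j+1},\dots,g_{k+1}$. By Gaussian concentration and the same net argument it is negligible, uniformly in $b$. Substituting $b=\zeta$ gives $\langle\varphi(h),q_i\rangle\approx\langle\Phi_j,q_i\rangle$.

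Put $\zeta_i'=\langle\Phi_{i-1},q_i\rangle$. Bessel's inequality gives $\sum_i\zeta_i'^2\lessapprox\tau^2$. If $\zeta_i\ne\zeta_i'$ for some $i$, then $\sum_{i\le k}\zeta_i^2=\tau^2$. As each $\zeta_i$ lies between $0$ and $\zeta_i'$,

$$\textstyle\sum_i(\zeta_i'-\zeta_i)^2\le\sum_i(\zeta_i'^2-\zeta_i^2)\lessapprox0 .$$

This proves (4.4).

Finally, $\langle h,q_j\rangle\approx0$, because $q_j\in K$ is orthogonal to every $\bar g_i$. The first relation in (4.5) now follows from (4.3) and

$$\hat X_1=\delta_1h-\sqrt{\delta_1\delta_2}\,\varphi(h),\qquad \hat X_2=\delta_2h+\sqrt{\delta_1\delta_2}\,\varphi(h).\qquad□$$

Let $\Gamma x$ be the component of $G^*x$ orthogonal to $\zeta$, so that $|\Gamma x|\le2\|x\|$. Define

$$\hat Z_l=\frac{\hat X_l}{\tau\sqrt{\delta_l}},\qquad Q_l(x)=\langle x,\hat Z_l\rangle^2+\frac{|\Gamma x|^2}{\delta_l}.$$

Write $v^\perp$ for the component of $v$ in $K^\perp$, and let $W_l=(N_l\cap K)\oplus K^\perp$. This space is $\mathcal F_k$-measurable and contains $N_l$.

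**Lemma 4.5.** *Let $v\in W_l$ and $t\in\mathbf R$ be bounded by $C$, and suppose that $\langle v,\hat X_{3-l}\rangle\approx0$. Then $x=v-t\hat X_l$ satisfies*

$$Q_l(x)-\|x\|^2\approx\delta_l^{-1}\langle g_{k+1},v^\perp\rangle^2-\|v^\perp\|^2 .$$

*For bounded $v\in N_l\cap K$ the orthogonality hypothesis always holds, and $Q_l(x)\approx\|x\|^2$.*

*Proof.* Both $v$ and $x$ are almost orthogonal to $\hat X_{3-l}=h-\hat X_l$. Hence $\langle v,\hat X_l\rangle\approx\zeta\cdot G^*v$ and $\langle x,\hat X_l\rangle\approx\zeta\cdot G^*x$. The second relation gives $Q_l(x)\approx|G^*x|^2/\delta_l$. Expanding with (4.5) and the first relation, we find

$$|G^*x|^2/\delta_l-\|x\|^2\approx|G^*v|^2/\delta_l-\|v\|^2 .$$

By (4.3), $\langle g_j,v\rangle\approx\sqrt{\delta_l}\langle\nu_j^l,v\rangle$ for $j\le k$, while $\langle g_{k+1},v\rangle\approx\langle g_{k+1},v^\perp\rangle$. This proves the formula. The last statement follows from (4.5). □

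### 4.3. An estimate for the Bregman distances

The primal and dual Bregman distances at the surrogate are

$$D_1(x)=J(\hat u+x)-J(\hat u)-\langle\hat p,x\rangle,\qquad D_2(y)=J^*(\hat p+y)-J^*(\hat p)-\langle\hat u,y\rangle .$$

They are nonnegative and conjugate to each other. Put $\omega(t)=t^3+t^2/\alpha$.

**Lemma 4.6.** *For every $R$ there are $c,C$, depending also on $R$, such that for $l=1,2$ and all $x$ with $\|x\|\le R$,*

$$Q_l(x)+c\langle x,\hat Z_l\rangle^2+c\,\omega(\|x\|)\lessapprox\|x\|^2+CD_l(x). \tag{4.6}$$

*Proof.* **(1) Reduction to one coordinate.** A coordinate at which $u^\circ+h$ equals $w$ contributes to $D_1$ through

$$B_w(x)=|\eta(w)+x|-|\eta(w)|-x\operatorname{Proj}_{[-1,1]}(w/\theta)+\frac{x^2}{2\alpha}.$$

For a constant $\Lambda\ge2$, to be chosen below, let

$$H_1(w,t)=\max_x\{2tx-x^2-\Lambda B_w(x)\},\qquad H_2(w,t)=\min_x\{(t-\Lambda x/2)^2+\Lambda B_w(x)\}.$$

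For all vectors $x$ and $T$ we then have

$$2\langle T,x\rangle-\|x\|^2-\Lambda D_l(x)\le\frac1n\sum_iH_l(u_i^\circ+h_i,T_i). \tag{4.7}$$

For $l=1$ this holds by definition, and for $l=2$ it follows from the Fenchel–Young inequality.

In both definitions the optimal $x$ satisfies $|x|\le|t|$. Also $|\partial_wB_w(x)|\le2+|x|/\theta$. Hence $|\partial_wH_l|+|\partial_tH_l|\le C\Lambda(1+|t|)$.

**(2) Pointwise bounds.** Let $d=\big||w|-\theta\big|$, $F_1=\{|w|>\theta\}$ and $F_2=\{|w|\le\theta\}$. We claim that, with constants independent of $\Lambda$,

$$H_l(w,t)\le\begin{cases}t^2-\frac12 1_{w>0}\min\big\{((-1)^lt-C_1d)_+,1\big\}^2&\text{on }F_l,\\[3pt] (|t|-c_1\Lambda d)_+^2+2t^2/(\Lambda\alpha)&\text{off }F_l.\end{cases} \tag{4.8}$$

The bound $H_l\le t^2$ always holds, so four cases remain.

- For $l=1$ and $|w|\le\theta$, use $B_w(x)\ge d|x|/\theta$.
- For $l=1$ and $w>\theta$, use $B_w(x)\ge2(-x-d)_+$. With $v=(-t-d)_+$ this gives $t^2-H_1\ge\min_{b\ge0}\{(v-b)^2+2\Lambda b\}\ge\min(v,1)^2$.
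- For $l=2$ and $|w|>\theta$, we have $B_w(x)=x^2/(2\alpha)$ on the interval $|x|\le|\eta(w)|=d/(1+\theta/\alpha)$. Take the point of this interval closest to $2t/\Lambda$.
- For $l=2$ and $0<w\le\theta$, take $x=v/\Lambda$ with $v=(t-d/\theta)_+$. This gives $H_2\le t^2-\frac34v^2+v^2/(2\alpha\Lambda)\le t^2-v^2/2$.

**(3) Averaging.** Let $Z=X_l/(\tau\sqrt{\delta_l})$, so that $\mathbb EZ^2=1$ and $|Z|\le C(1+d+|\xi|)$. Consider $T=t_1Z+t_2\xi'$ with $|t_1|\le R'$ and $0\le t_2\le R'$, where $R'=2R/\epsilon_0$.

We first note that $\mathbb E[Z^21_{F_l}]\le1-c_2$. For $l=2$ this holds because $|X_2|\ge\theta$ on $F_1$. For $l=1$ we have $X_1=-U$ on $F_2$, and $a\le|U|\le\sqrt{2/\rho}$ with probability at least $\rho/2$. Therefore

$$\mathbb E[T^21_{F_l}]\le(1-c_2)t_1^2+\mathbb P(F_l)t_2^2 .$$

Next we estimate the negative term in (4.8). For a small constant $c'$, (4.2) shows that the event

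$$w\in F_l,\qquad w>0,\qquad d\le c't_2,\qquad |U|\le2,\qquad (-1)^l\xi'\ge1$$

has probability at least $ct_2$. On this event $|Z|\le C$. If $|t_1|\le c't_2$, then $(-1)^lT-C_1d\ge t_2/2$ there, so the negative term has mean at most $-ct_2^3$. If $|t_1|>c't_2$, then $\frac12c_2t_1^2\ge ct_2^3$ anyway.

It remains to bound the contribution off $F_l$. We have

$$(|T|-c_1\Lambda d)_+^2\le2\big(|t_1Z|-\tfrac12c_1\Lambda d\big)_+^2+2\big(t_2|\xi'|-\tfrac12c_1\Lambda d\big)_+^2 .$$

Since $d$ has a bounded density, the last term has mean at most $Ct_2^3/\Lambda$. For large $\Lambda$, the first term is at most $2t_1^2\big(C(1+|\xi|)-c\Lambda d\big)_+^2$. Its mean is $o(1)\,t_1^2$ as $\Lambda\to\infty$, uniformly in the data.

We can thus fix $\Lambda\ge\max\{2,4/(\delta\theta)\}$ so large that

$$\mathbb EH_l(w,T)\le(1-c)t_1^2+\Big(\mathbb P(F_l)+\frac2{\Lambda\alpha}\Big)t_2^2-ct_2^3 . \tag{4.9}$$

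**(4) Conclusion.** Given $x$, put $t_1=\langle x,\hat Z_l\rangle$ and $t_2=|\Gamma x|/\delta_l$. We apply (4.7) to the vector $T=t_1\hat Z_l+G\Gamma x/\delta_l$, for which

$$\langle T,x\rangle=t_1^2+\delta_lt_2^2=Q_l(x).$$

Because $\Gamma x\perp\zeta$, Lemma 4.3 identifies the right side of (4.7) with the left side of (4.9), up to a negligible error. Hence

$$Q_l(x)+c(t_1^2+t_2^3)+\Big(\delta_l-\mathbb P(F_l)-\frac2{\Lambda\alpha}\Big)t_2^2\lessapprox\|x\|^2+\Lambda D_l(x).$$

By (3.1), $\delta_l-\mathbb P(F_l)=(-1)^l\delta\theta/\alpha$. For $l=2$ the bracket is therefore at least $c/\alpha$. For $l=1$ it is at least $-C/\alpha$, and $t_2^2/\alpha\le C\|x\|^2/\alpha\le CD_1(x)$. In both cases

$$Q_l(x)+ct_1^2+c\,\omega\big(\sqrt{Q_l(x)}\big)\lessapprox\|x\|^2+CD_l(x).$$

This gives (4.6) when $Q_l(x)\ge\|x\|^2/2$. Otherwise (4.6) is immediate for small $c$. □

### 4.4. From the surrogate to the true solution

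We use Gordon's theorem in the following form [15, 8]. Let $\mathcal S$ be a closed subset of a Euclidean unit sphere, and let $N$ be a uniformly distributed subspace of codimension $m'$. If $t>0$ and $\mathbb E\sup_{v\in\mathcal S}g\cdot v\le\sqrt{m'}-1-t$ for a standard Gaussian vector $g$, then $N$ meets $\mathcal S$ with probability at most $e^{-t^2/2}$.

**Proposition 4.7.** *Let $u$ be $\mathcal F_k$-measurable and $\bar u=\mathbb E[\hat u\mid\mathcal F_k]$. With probability at least $1-Cn^{-3}$, every minimizer of (1.1) satisfies*

$$\|\tilde u-u\|\approx\|\hat u-u\|\approx\big(\|\bar u-u\|^2+V(\sigma_k)\big)^{1/2}.$$

*Proof.* Denote the right side by $\mathfrak m$. Given $\mathcal F_k$, the norm $\|\hat u-u\|$ is a $\tau n^{-1/2}$-Lipschitz function of $g_{k+1}$, so it concentrates around its conditional root mean square. By Lemma 4.3,

$$\frac1n\sum_i\operatorname{Var}(\hat u_i\mid\mathcal F_k)\approx V(\sigma_k).$$

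This proves $\|\hat u-u\|\approx\mathfrak m$. Lemma 4.3 also gives $J(\hat u)\approx J_*$, where $J_*=\mathbb E[|\eta(w)|+\eta(w)^2/(2\alpha)]$ is deterministic. We include both facts in $\Omega$.

**(1) A conditional form of Gordon's theorem.** Call $v\in W_l$ *admissible* if

$$\langle g_{k+1},v^\perp\rangle\ge(\sqrt{\delta_l}-n^{-1/4})\|v^\perp\|.$$

Let $\mathcal T\subset W_l$ be an $\mathcal F_k$-measurable compact set that contains no admissible vector on $\Omega$. We claim that $\mathcal T\cap N_l=\emptyset$ with probability at least $1-Cn^{-3}$.

Outside an event of probability $Cn^{-3}$ we have $\mathbb P(\Omega\mid\mathcal F_k)\ge\frac12$. Then $v^\perp\ne0$ on $\mathcal T$, and

$$\sup_{v\in\mathcal T}\langle g_{k+1},v^\perp\rangle/\|v^\perp\|$$

has conditional median at most $\sqrt{\delta_l}-n^{-1/4}$. Its conditional mean exceeds the median by at most $Cn^{-1/2}$. The Euclidean Gaussian width of the directions $v^\perp$ is thus at most $\sqrt{\delta_ln}-n^{1/4}+C$. Given $\mathcal F_k$, the space $N_l\cap K^\perp$ is uniformly distributed of codimension $\delta_ln-k$ in $K^\perp$. Gordon's theorem proves the claim.

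We also need a property of admissible vectors. By (4.5), $\|\hat X_l^\perp\|\approx\sqrt{\delta_l}\,\zeta_{k+1}$. For bounded admissible $v\in W_l$ this gives

$$\langle v,\hat X_{3-l}\rangle\approx\langle v^\perp,h-\hat X_l\rangle\approx\zeta_{k+1}\langle g_{k+1},v^\perp\rangle-\langle v^\perp,\hat X_l^\perp\rangle\gtrapprox0 . \tag{4.10}$$

**(2) The optimal value.** There is $\tilde p\in N_2\cap\partial J(\tilde u)$, and it satisfies $J(\tilde u)=\langle\tilde p,u^\circ\rangle-J^*(\tilde p)$. From $J(\tilde u)\le J(u^\circ)\le\frac32$ we get $\|\tilde p\|\le1+\|\tilde u\|/\alpha\le3$.

For admissible $p\in W_2$ with $\|p\|\le3$, (4.10) yields

$$\langle p,u^\circ\rangle-J^*(p)\le J(\hat u)-\langle p,\hat X_1\rangle<J_*+\varepsilon_1,$$

where $\varepsilon_1$ is a deterministic negligible number. We apply step (1) to the set of $p\in W_2$ with $\|p\|\le3$ and dual value at least $J_*+\varepsilon_1$. It follows that $J(\tilde u)\le J_*+\varepsilon_1$.

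**(3) Boundedness.** For $\|v\|=1$ we have $\langle g,v\rangle\le T\|v\|_1+\|g1_{|g|>T}\|$. Taking $T$ large, Gordon's theorem shows that $N_1$ contains no unit vector with $\|v\|_1\le c$, except with probability $e^{-cn}$. This is Kashin's inequality. Since $\|\tilde u-u^\circ\|_1\le\frac52$, we obtain $\|\tilde u-u^\circ\|\le C_0$ for a constant $C_0$.

**(4) Localization.** Let $v\in W_1$ be admissible, with $\|v\|\le C_0$ and $J(u^\circ+v)\le J_*+\varepsilon_1$. Put $x=v-\hat X_1$. On $\Omega$, (4.5) and (4.10) give

$$0\le D_1(x)=J(u^\circ+v)-J(\hat u)-\langle\hat X_2,x\rangle/\theta\lessapprox-\langle\hat X_2,v\rangle/\theta\lessapprox0 .$$

Thus $D_1(x)\approx0$ and $\langle v,\hat X_2\rangle\approx0$. Lemma 4.5 and admissibility give $Q_1(x)\gtrapprox\|x\|^2$. Lemma 4.6 then shows that $\|x\|=\|u^\circ+v-\hat u\|$ is negligible. In particular,

$$\big|\,\|u^\circ+v-u\|-\mathfrak m\,\big|<\varepsilon_2$$

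for a deterministic negligible number $\varepsilon_2$. Step (1) therefore applies to

$$\mathcal T=\big\{v\in W_1:\ \|v\|\le C_0,\ \ J(u^\circ+v)\le J_*+\varepsilon_1,\ \ \big|\|u^\circ+v-u\|-\mathfrak m\big|\ge\varepsilon_2\big\}.$$

The vector $\tilde u-u^\circ\in N_1$ meets the first two conditions by steps (2) and (3), so it violates the third. □

### 4.5. The best possible method

*Proof of Theorem 3.5.* Part 3 was proved in Lemma 4.2.

For part 1, Bessel's inequality and (4.4) give

$$\tau^2-\sigma_{j+1}=\sum_{i\le j+1}\zeta_i^2\approx\sum_{i\le j+1}\langle\Phi_j,q_i\rangle^2\le\|\Phi_j\|^2\approx\tau^2-\Psi(\sigma_j). \tag{4.11}$$

Since $\Psi$ is nondecreasing and 1-Lipschitz, the errors at most add up, and $\sigma_k\gtrapprox s_k$. The function $V$ is also nondecreasing and Lipschitz. Proposition 4.7 therefore yields $\|u-\tilde u\|\gtrapprox E_k$.

For part 2, let the $(j+1)$-st query be $\Phi_j$, and return $\bar u$. This is a $k$-query method, because it can sample $g_j$ from its conditional law given the observed $\bar g_j$.

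Now $\Phi_j$ lies in the span of $q_1,\dots,q_{j+1},\bar g_1,\dots,\bar g_j$. By Lemma 4.4 its components along the $\bar g_i$ are negligible. So (4.11) holds with approximate equality, and $\sigma_k\approx s_k$. Proposition 4.7 gives $\|\bar u-\tilde u\|\approx E_k$. □

### 4.6. Convergence analysis for split Bregman

*Proof of Theorem 3.2.* We apply the framework to the $k+1$ queries $u^\circ$ and $v_i=2u_i-z_i-u^\circ$, $0\le i<k$. Define

$$x_i=u_i-\hat u,\qquad y_i=z_i-u_i-\gamma\hat p,\qquad e_i=x_i+y_i,\qquad r_i=e_i-e_{i+1}.$$

Since $z_{i+1}=u_i-Pv_i$,

$$x_i-r_i=(I-P)v_i-\hat X_1,\qquad y_i-r_i=-Pv_i-\frac\gamma\theta\hat X_2, \tag{4.12}$$

where $(I-P)v_i\in N_1\cap K$ and $Pv_i\in N_2\cap K$. Moreover $(z_i-u_i)/\gamma\in\partial J(u_i)$, and hence

$$\langle x_i,y_i\rangle=\gamma\big(D_1(x_i)+D_2(y_i/\gamma)\big)\ge0 . \tag{4.13}$$

We drop the index $i$ and write $e^+=e-r$.

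**(1) The usual energy identity.** As long as $\|e\|$ is bounded, so is $\|v_i\|$. By (4.5), the two vectors in (4.12) are then almost orthogonal. Expanding their inner product gives

$$\|e\|^2-\|e^+\|^2\approx2\langle x,y\rangle+\|r\|^2 . \tag{4.14}$$

Since $\|e_0\|\le C$, induction shows that $\|e_i\|^2\le\|e_0\|^2+1$ for all $i\le k$. All vectors below are therefore bounded.

**(2) A second identity.** Lemma 4.5, applied to (4.12), gives

$$\delta_1\|x-r\|^2+\delta_2\|y-r\|^2\approx\delta_1Q_1(x-r)+\delta_2Q_2(y-r). \tag{4.15}$$

We show that the terms linear in $r$ can be telescoped or absorbed.

In each coordinate, $x$ and $y$ are nondecreasing 1-Lipschitz functions of $e$ that vanish at zero. Hence $\delta_1x+\delta_2y=\nabla M(e)$ for a convex function $M$ with 1-Lipschitz gradient and $0\le M(e)\le\frac12\|e\|^2$. The left side of (4.15) is therefore at least

$$\delta_1\|x\|^2+\delta_2\|y\|^2+2M(e^+)-2M(e). \tag{4.16}$$

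On the right side, the weights $\delta_l$ cancel the denominators in $Q_l$, and

$$|\Gamma(x-r)|^2+|\Gamma(y-r)|^2=|\Gamma x|^2+|\Gamma y|^2+|\Gamma e^+|^2-|\Gamma e|^2+|\Gamma r|^2 .$$

With the constant $c$ of Lemma 4.6, Young's inequality gives

$$\langle x-r,\hat Z_1\rangle^2\le(1+c)\langle x,\hat Z_1\rangle^2+C\|r\|^2,$$

and likewise for $y$ and $\hat Z_2$. We now apply Lemma 4.6 to $x$ and to $y/\gamma$, and use (4.13). Up to a negligible term, the right side of (4.15) is at most

$$\delta_1\|x\|^2+\delta_2\|y\|^2-c\,\omega(\|e\|)+|\Gamma e^+|^2-|\Gamma e|^2+C_2\big(2\langle x,y\rangle+\|r\|^2\big), \tag{4.17}$$

where we may take $C_2\ge5$.

**(3) The Lyapunov function.** Let

$$\mathcal L(e)=C_2\|e\|^2+2M(e)-|\Gamma e|^2,$$

so that $\|e\|^2\le\mathcal L(e)\le(C_2+1)\|e\|^2$. Combining (4.14)–(4.17), we obtain

$$\boxed{\ \mathcal L(e_{i+1})\lessapprox\mathcal L(e_i)-c\Big(\mathcal L(e_i)^{3/2}+\frac{\mathcal L(e_i)}\alpha\Big).\ }$$

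After decreasing $c$, the map $t\mapsto t-c(t^{3/2}+t/\alpha)$ is increasing and 1-Lipschitz on an interval $[0,C]$ that contains all $\mathcal L(e_i)$. We compare $\mathcal L(e_i)$ with the orbit of the right endpoint under this map. The errors at most add up, so Lemma 4.1(a) gives

$$\|u_k-\hat u\|\le\|e_k\|\lessapprox Ck^{-1}e^{-ck/\alpha}.$$

Proposition 4.7 with $u=u_k$ completes the proof. □

## 5. Conclusion

For Gaussian ℓ¹ minimization beyond the recovery threshold, and for up to $n^\kappa$ iterations, the unmodified split Bregman method has dimension-free error of order $1/k$. No method based on projections or matrix-vector products improves this order. Thus the alternating method satisfies a stronger form of the ℓ² estimate sought in [28], even without an elastic net.

The two methods compared in [28] do show different types of convergence in this regime. Up to the additive error $n^{-2\kappa}$, LB-SB converges geometrically to its own minimizer, at a rate of order $1/\alpha$. No query method does so for plain ℓ¹ minimization, so the difference comes from the elastic net.

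The exponent $\kappa$ is small and has not been optimized, and our constants are not uniform as the signal approaches the threshold. For finite $\alpha$ we have matched the optimal exponential rate only up to a constant factor. It remains open to find the rate at the threshold itself, the leading constant of split Bregman as a function of $\gamma$, and the behavior for structured matrices.
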